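# Asymptotic Bias of the Deep Signature FBSDE Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep signature FBSDE algorithm, like the deep BSDE method, returns the initial value that minimizes a terminal mean square loss on a grid of mesh $\delta$. Known estimates bound the error of this price by $O(\sqrt\delta)$. We identify the error at that scale. We study the population loss over all adapted controls, for decoupled scalar equations with a Lipschitz, difference-of-convex driver and a continuous semimartingale solution with all moments. The rescaled loss converges to the value function of a nonlinear mean-variance hedging problem, and the rescaled price errors accumulate at its minimizers. If the driver is differentiable along the solution, the error is $o(\sqrt\delta)$. If the driver is convex in $z$, discounts at a constant rate, and has a kink at which the solution spends positive time, then under a nondegeneracy condition the error is positive and of exact order $\sqrt\delta$. For a Black–Scholes call with the good-deal driver $\kappa|z|-ry$, the exact minimizer overprices by $(b+o(1))\sqrt\delta/\log(1/\delta)$, with an explicit $b>0$.

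## 1 Introduction

**Motivation.** The deep BSDE method [8] runs a backward equation forward from a trainable initial value and penalizes the mismatch at maturity. Feng, Luo and Zhang [9] generate the control with a recurrent network that reads signatures of the path over a few coarse segments. Their main applications are bid and ask prices under model ambiguity, where the driver has kinks.

The method rests on the expectation that a coarse grid, which hedges poorly, still prices well. For the backward Euler scheme with smooth data this is true: the hedging error has order $\sqrt\delta$ [18], while the initial value has error $O(\delta)$ [11]. The deep algorithm, however, returns the minimizer of a loss, which need not be the Euler value. We ask what this minimizer is.

**Our work.** The answer depends on the kinks of the driver and on the memory of the network. Take the driver $\kappa|z|$ at a time when the true hedge is zero. Every trade then loses money on average, so a surplus can be spent but a deficit cannot be recovered. A recurrent network sees the hedging error accumulated so far and can exploit this asymmetry. Least squares therefore favours starting with too much capital.

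Under the regularity stated in Assumption 1, we prove the following.

1. The rescaled loss converges to the value function of an explicit control problem, whose minimizers describe the price error at scale $\sqrt\delta$ (Theorem 2.2).
2. For convex drivers with a constant discount rate and an active kink (Assumption 2), the price is too high by an amount of exact order $\sqrt\delta$ (Theorem 2.3). By symmetry, bid prices are too low. This occurs even in a model where the backward Euler scheme is exact.
3. For a Black–Scholes call, the drivers $\kappa z-ry$ and $\kappa|z|-ry$ give the same BSDE solution. The exact minimizer has error $O(\delta)$ for the first and error asymptotic to $b\sqrt\delta/\log(1/\delta)$ for the second (Theorem 3.1).
4. For drivers independent of $y$, the term of order $\sqrt\delta$ can be removed. For convex drivers one reweighting suffices. In Brownian Markovian models it also suffices to take away the memory of the network (Proposition 2.5).

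These results concern exact or nearly exact minimization of the population loss. We do not treat sampling error or the dynamics of training.

**Related works.** Han and Long [12] bound the squared error by $C(\delta+\text{loss})$. This gives $O(\sqrt\delta)$ for the price when the loss is $O(\delta)$. Related upper bounds for signature schemes and coupled equations appear in [9, 2, 3]. We know of no earlier matching lower bound for the minimizing price, nor of an identification of its limit. The failures studied in [1] come from strong coupling, and the bias found by Park and Tu [14] concerns one-step self-consistency losses. Neither mechanism is present here.

The Gaussian limit of the error of a *given* discrete hedge goes back to Rootzén [16]; see also [5]. For linear drivers, minimizing the loss is variance-optimal hedging [17]. Limiting control problems arise for tracking with trading costs in [6]. We use the idea of Gehring's lemma [10], the reflection coupling [13], and a Hopf-type barrier. The reweighted price is the lower estimator of primal-dual methods [4].

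## 2 Algorithms

### 2.1 Signature controls and the loss

Let $W$ be a $d$-dimensional Brownian motion on its canonical space, with filtration $(\mathcal F_t)$. Let $X$ be a continuous adapted vector process. It may include time, running integrals and running extrema. For an $\mathcal F_T$-measurable payoff $\xi$, consider the scalar BSDE

$$Y_t=\xi+\int_t^T f(X_s,Y_s,Z_s)\,ds-\int_t^T Z_s\cdot dW_s. \tag{2.1}$$

Put $\delta=T/N$, $u_i=i\delta$ and $\Delta W_i=W_{u_{i+1}}-W_{u_i}$. Write $\underline t$ for the last grid point not exceeding $t$. A *control* is a sequence $\pi_i\in L^2(\mathcal F_{u_i};\mathbb R^d)$. Given a price $p\in\mathbb R$, the scheme and its loss are

$$Y^\pi_0=p,\qquad Y^\pi_{i+1}=Y^\pi_i-f(X_{u_i},Y^\pi_i,\pi_i)\delta+\pi_i\cdot\Delta W_i,\qquad J_\delta(p,\pi)=\mathbb E|Y^\pi_N-\xi|^2 .$$

**Definition 2.1.** A price $p_\delta$ is *optimal* if $\inf_\pi J_\delta(p_\delta,\pi)=\inf J_\delta$. A family of prices is *near-optimal* if this holds up to $o(\delta)$.

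In [9], $\pi_i$ is a recurrent function of the order-$m$ signatures of the past segments. Suppose the input path is time-augmented and determines $W$. Its signature contains the integrals of $1,t,\dots,t^{m-1}$ against the path, so such controls become dense among all controls as $m$ and the network grow. The loss is continuous in the control. Thus Definition 2.1 describes what the algorithm returns with unlimited capacity.

If $X_t$ is a function of $(t,W_t)$ and $\xi$ is a function of $W_T$, dynamic programming gives an optimal control that depends only on $(W_{u_i},Y_i^\pi)$. In that case every order $m\ge1$ suffices, as does the feedback form of [12].

### 2.2 Main results

**Assumption 1.**

- $f$ is $L$-Lipschitz and is a difference of two convex functions of at most quadratic growth.
- $\Theta=(X,Y,Z)$ is a continuous semimartingale, $\Theta_t=\Theta_0+\int_0^t\alpha_s\,dW_s+V_t$. Both $\int_0^T|\alpha_s|^2ds$ and the total variation of $V$ have moments of all orders.

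This holds in Markovian models whose coefficients and payoff are smooth with bounded derivatives [15]. It also holds in the nonsmooth examples of Section 3.

Let $\Gamma$ be the $d\times d$ block of $\alpha$ belonging to $Z$, and put $\gamma=\Gamma/\sqrt2$. Matrices carry the Frobenius inner product. Define the *tangent driver* as the one-sided directional derivative

$$\varphi_t(e,\zeta)=f'\big(\Theta_t;(0,e,\zeta)\big).$$

Let $B$ be a $d\times d$ matrix of standard Brownian motions, independent of each other and of $W$. The limiting problem is

$$de_t=-\varphi_t(e_t,\zeta_t)\,dt+\zeta_t\cdot dW_t+\langle\gamma_t,dB_t\rangle,\qquad e_0=y,\qquad v(y)=\inf_\zeta\mathbb E\,e_T^2. \tag{2.2}$$

The infimum is over square-integrable $\zeta$ that are progressive for the filtration of $(W,B)$. The noise $B$ can be observed but not traded. Set

$$v_\delta(y)=\delta^{-1}\inf_\pi J_\delta(Y_0+\sqrt\delta\,y,\pi).$$

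**Theorem 2.2.** *Under Assumption 1, $v_\delta\to v$ locally uniformly, and $\inf J_\delta=\delta\min v+o(\delta)$. For near-optimal prices, $(p_\delta-Y_0)/\sqrt\delta$ is bounded, and all its limit points lie in the compact set $\operatorname{argmin}v$. Moreover:*

*(a) If $f$ is differentiable in $(y,z)$ at $\Theta_t$ for $dt\otimes\mathbb P$-a.e. $(t,\omega)$, then $\operatorname{argmin}v=\{0\}$.*

*(b) If $f$ does not depend on $y$ and $\int_0^T|\Gamma_t|^2dt\le\bar\Gamma^2$ a.s., then every minimizer of $v$ satisfies $|y|\le\bar\Gamma(1+L\sqrt T)$.*

Part (b) is relevant to long horizons, since the constant in the a posteriori estimate is exponential in $L^2T$.

Now let $f(x,y,z)=f_0(x,z)-ry$, with $r$ constant and $f_0$ convex in $z$. Write $\mathcal K_t=\partial_zf_0(X_t,Z_t)$ for the subdifferential.

**Assumption 2.** There are $h\in(0,T)$ and $c>0$ such that, for $t\le\rho:=h\wedge\inf\{s:|W_s|\ge h\}$,

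$$|\Gamma_t|\ge c,\qquad \mathbb E\Big[\int_t^T|\Gamma_s|^2ds\,\Big|\,\mathcal F_t\Big]\le\frac1c,\qquad \mathbb E\Big[\int_t^T(\operatorname{diam}\mathcal K_s)^2ds\,\Big|\,\mathcal F_t\Big]\ge c .$$

In words, the hedge fluctuates at the start, and a kink can be reached later.

**Theorem 2.3.** *Let $f=f_0(x,z)-ry$ with $f_0$ convex in $z$, and let Assumption 1 hold. Then $v(y)\le v(-y)$ for $y\ge0$. If Assumption 2 also holds, every minimizer of $v$ is strictly positive. Hence all near-optimal prices satisfy*

$$0<\liminf_{\delta\to0}\frac{p_\delta-Y_0}{\sqrt\delta}\le\limsup_{\delta\to0}\frac{p_\delta-Y_0}{\sqrt\delta}<\infty .$$

Replacing $(Y,Z)$ by $(-Y,-Z)$ gives the opposite sign for concave drivers. The fine simulation grid of [9] does not affect either theorem, provided it approximates $\xi$ and, uniformly in time, $X$ to $o(\sqrt\delta)$ in $L^2$. Indeed, $\sqrt{J_\delta}$ then changes by $o(\sqrt\delta)$ uniformly in $(p,\pi)$.

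**Corollary 2.4.** *Let $f$ be as in Theorem 2.3 and let Assumption 1 hold. Suppose $X_t,Z_t,\Gamma_t$ are functions of $(t,W_t)$, with $\Gamma$ of polynomial growth, and continuous and nonzero at $(0,0)$. If $\{\operatorname{diam}\mathcal K_t>0\}$ is $dt\otimes\mathbb P$-null, near-optimal prices have error $o(\sqrt\delta)$. Otherwise their error is positive and of exact order $\sqrt\delta$.*

Indeed, in the second case the kink set still has positive measure after time $2h$ when $h$ is small. Positivity of the heat kernel then gives Assumption 2.

**Proposition 2.5.** *Let Assumption 1 hold, with $f$ independent of $y$.*

*(a) Let $f$ be convex in $z$ and $J_\delta(p_\delta,\pi)=O(\delta)$. Choose adapted $\beta_i\in\partial_zf(X_{u_i},\pi_i)$ and put $G^\pi=\exp\sum_i(\beta_i\cdot\Delta W_i-\frac12|\beta_i|^2\delta)$. Then*
$$p_\delta+\mathbb E[G^\pi(\xi-Y^\pi_N)]=Y_0+o(\sqrt\delta).$$

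*(b) Let $X_t$ and $Z_t$ be functions of $(t,W_t)$, and restrict each $\pi_i$ to be a function of $W_{u_i}$. Then prices that are near-optimal within this class equal $Y_0+o(\sqrt\delta)$.*

The controls in (b) are the memoryless ones of [8]. When (b) and Theorem 2.3 both apply, the larger class of controls gives the worse price. All proofs are in Section 4.

## 3 Examples

### 3.1 Best Ask Price for a European Call Option

This is the first model of [9]. Let $d=1$, $\kappa,\sigma,K,x_0>0$, and

$$X_t=x_0e^{\sigma W_t+(r-\sigma^2/2)t},\qquad \xi=(X_T-K)_+,\qquad f=\kappa|z|-ry.$$

Define $k$ by $\{X_T>K\}=\{W_T>k\}$. Let $d\mathbb Q=G_T\,d\mathbb P$, where $G_t=e^{\kappa W_t-\kappa^2t/2}$. The hedge is positive before $T$, so $Y_0=e^{-rT}\mathbb E^{\mathbb Q}\xi$.

In this example, let $Z$ denote the undiscounted hedge

$$Z_t=\mathbb E^{\mathbb Q}[\sigma X_T\mathbf 1_{W_T>k}|\mathcal F_t]=\sigma X_te^{(r+\kappa\sigma)(T-t)}\,\Phi\Big(\frac{W_t-k}{\sqrt{T-t}}+(\kappa+\sigma)\sqrt{T-t}\Big), \tag{3.1}$$

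where $\Phi$ is the normal distribution function. Let $\Gamma_t$ be its derivative in $W_t$. Since $Z$ is a continuous $\mathbb Q$-martingale with all moments, Assumption 1 holds.

The kink is not reached before $T$, so the error is $o(\sqrt\delta)$. Out of the money, however, $Z$ falls below $\sqrt\delta$ for a time of order $1/\log(1/\delta)$.

**Theorem 3.1.** *Optimal prices satisfy*

$$p_\delta-Y_0=(b+o(1))\frac{\sqrt\delta}{\log(1/\delta)},\qquad b=\frac{\kappa^2e^{-rT}}{\sqrt{2\pi}}\,\mathbb E^{\mathbb Q}\big[(k-W_T)_+^2\,\Sigma\big]\in(0,\infty),$$

*where $\Sigma\ge0$ is given by*

$$\Sigma^2=\frac12\int_0^T\Gamma_t^2\,e^{2\kappa(W_T-W_t)-3\kappa^2(T-t)}\,dt .$$

*For the driver $\kappa z-ry$, which has the same BSDE solution, optimal prices satisfy $p_\delta-Y_0=O(\delta)$.*

The constant carries a factor $\kappa^2$, so it is small for the value $\kappa=0.05$ used in [9].

### 3.2 Capped Lookback Option Example

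Let $d=1$, $f=\kappa|z|$, $\bar W_t=\max_{s\le t}W_s$ and $\xi=\bar W_T\wedge K$ with $K>0$. Let $q_s$ be the density of the maximum over $[0,s]$ of a Brownian motion with drift $\kappa$. With $\mathbb Q$ as above, the Clark–Ocone formula gives

$$Z_t=\mathbb Q(\bar W_t<\bar W_T<K\,|\,\mathcal F_t)=\mathbf 1_{\bar W_t<K}\int_{\bar W_t-W_t}^{K-W_t}q_{T-t}(a)\,da .$$

This is a bounded continuous $\mathbb Q$-supermartingale. Its quadratic variation and compensator therefore have bounded conditional moments of every order, under $\mathbb Q$ and, by Hölder's inequality, under $\mathbb P$.

Before the cap is reached, $\Gamma_t=q_{T-t}(\bar W_t-W_t)-q_{T-t}(K-W_t)$. Afterwards $Z_t=0$ and $\mathcal K_t=[-\kappa,\kappa]$. Thus both assumptions hold whenever $q_T(0)\ne q_T(K)$, and the price is then too high by exact order $\sqrt\delta$.

### 3.3 A Two Dimensional Example

Take $d=2$, $\xi=(W^1_T)^2$ and $f=\kappa|z_2|$. Then $Y_0=T$, $Z_t=(2W_t^1,0)$, $|\Gamma|=2$ and $\mathcal K_t=\{0\}\times[-\kappa,\kappa]$.

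The backward Euler scheme returns $T$ on every grid, and memoryless controls return $T+o(\sqrt\delta)$. With memory, every limit point of $(p_\delta-T)/\sqrt\delta$ lies in $(0,\,2\sqrt T(1+\kappa\sqrt T)]$. The optimizer trades the irrelevant factor $W^2$ in order to dispose of surplus.

## 4 Convergence analysis

Assumption 1 is in force, $\delta$ is small, and constants do not depend on $\delta$. We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm.

### 4.1 The rescaled error

Put $e_i=(Y^\pi_i-Y_{u_i})/\sqrt\delta$ and $\zeta_i=(\pi_i-Z_{u_i})/\sqrt\delta$. Then $J_\delta=\delta\,\mathbb Ee_N^2$, and subtracting (2.1) from the scheme gives

$$e_{i+1}=e_i-\varphi_i^\delta(e_i,\zeta_i)\delta+\zeta_i\cdot\Delta W_i+n_{u_{i+1}}-n_{u_i}, \tag{4.1}$$

where

$$\varphi_i^\delta(e,\zeta)=\frac{f(\Theta_{u_i}+\sqrt\delta(0,e,\zeta))-f(\Theta_{u_i})}{\sqrt\delta},$$

$$n_t=\mu_t+\frac1{\sqrt\delta}\int_0^t\big(f(\Theta_s)-f(\Theta_{\underline s})\big)ds,\qquad \mu_t=-\frac1{\sqrt\delta}\int_0^t(Z_s-Z_{\underline s})\cdot dW_s .$$

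Write $A=\sum_i|\zeta_i|^2\delta$ for the *energy* and $n_*=\max_i|n_{u_i}|$. A subscript $\underline t=u_i$ on a discrete sequence means the index $i$.

The noise is governed by the second-level Itô signatures of the segments:

$$B^{\delta,jl}_t=-\sqrt{2/\delta}\int_0^t(W^l_s-W^l_{\underline s})\,dW^j_s .$$

The increments of $(W,B^\delta)$ over the cells are i.i.d. and centered, with covariance $\delta$ times the identity. By Donsker's theorem, $(W,B^\delta)\Rightarrow(W,B)$.

We call a process *simple* if it is constant on the intervals of a fixed partition, with values that are bounded continuous functions of the driving paths up to the left endpoint. Simple processes are dense among square-integrable progressive ones.

**Lemma 4.1.** *(a) For every finite $p$, $\|n_*\|_p\le C_p$ and $\|\max_i|n_{u_i}-\mu_{u_i}|\|_p\le C_p\sqrt\delta$.*

*(b) For simple $\gamma'$ driven by $W$,*
$$\limsup_{\delta\to0}\mathbb E\sup_t\Big|\mu_t-\int_0^t\langle\gamma',dB^\delta\rangle\Big|^2\le C\,\mathbb E\int_0^T|\gamma-\gamma'|^2dt.$$

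*(c) For each $R$, $\sup_{|e|+|\zeta|\le R}|\varphi^\delta_{\underline t}-\varphi_t|(e,\zeta)\to0$ in $dt\otimes\mathbb P$-measure.*

*Proof.* (a) For a continuous semimartingale $F$,

$$\int_0^{u_j}(F_t-F_{\underline t})\,dt=\int_0^{u_j}(\underline t+\delta-t)\,dF_t. \tag{4.2}$$

Let $g$ be one of the two convex parts of $f$, and let $g_\epsilon$ be its Gaussian mollification at scale $\epsilon\le1$. The gradients $\nabla g_\epsilon$ have uniformly linear growth. By Itô's formula,

$$\int_0^T\operatorname{tr}\big(\alpha_t^{\mathsf T}\nabla^2g_\epsilon(\Theta_t)\alpha_t\big)dt\quad\text{is bounded in every }L^p,\text{ uniformly in }\epsilon. \tag{4.3}$$

Apply (4.2) to $g_\epsilon(\Theta)$ and let $\epsilon\to0$. This gives the bound on $n-\mu$. Also

$$\langle\mu\rangle_T=\int_0^1\sum_i|Z_{u_i+s\delta}-Z_{u_i}|^2ds,$$

which is bounded in every $L^p$ by the discrete Burkholder inequality and the bound on $V$.

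(b) The quantity $\delta^{-1}\int_0^T|V_t-V_{\underline t}|^2dt$ is at most the total variation of $V$ times its largest variation on a cell. It therefore tends to zero in $L^1$. For simple $\alpha'$, Itô's isometry now gives

$$\limsup_{\delta\to0}\frac1\delta\,\mathbb E\int_0^T|\Theta_t-\Theta_{\underline t}-\alpha'_t(W_t-W_{\underline t})|^2dt\le\mathbb E\int_0^T|\alpha-\alpha'|^2dt. \tag{4.4}$$

The same holds for the $Z$-block alone, and Doob's inequality yields (b).

(c) Let $\psi_t=g'(\Theta_t;\cdot)$, a sublinear function, and let $\phi$ be the standard Gaussian density. As $\epsilon\to0$,

$$\epsilon\nabla^2g_\epsilon(\Theta_t)\to\int\psi_t\,\nabla^2\phi .$$

By (4.3) and Fatou's lemma, for a.e. $(t,\omega)$ and each column $a$ of $\alpha_t$ we have $\int\psi_t\,\partial_a^2\phi=0$. Since $\partial_a^2\psi_t$ is a nonnegative measure, it vanishes. Hence $\psi_t(a)+\psi_t(-a)=0$. Sublinearity then gives $\psi_t(x+w)=\psi_t(x)+\psi_t(w)$ for all $x$ and all $w$ in the range of $\alpha_t$.

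By (4.4), $w_t=(\Theta_{\underline t}-\Theta_t)/\sqrt\delta$ is bounded in measure, and its distance from that range tends to zero in measure. Difference quotients of $g$ at $\Theta_t$ converge locally uniformly. Therefore, in measure and locally uniformly in $x$,

$$\frac{g(\Theta_{\underline t}+\sqrt\delta x)-g(\Theta_{\underline t})}{\sqrt\delta}=\psi_t(w_t+x)-\psi_t(w_t)+o(1)=\psi_t(x)+o(1).\qquad\blacksquare$$

**Lemma 4.2.** *For $p\ge2$ and every stopping index $\tau$,*

$$\|\max_i|e_i|\|_p\le C_p\big(1+|e_0|+\|A^{1/2}\|_p\big), \tag{4.5}$$

$$e_\tau^2+\mathbb E\Big[\sum_{i\ge\tau}|\zeta_i|^2\delta\,\Big|\,\mathcal F_{u_\tau}\Big]\le C\,\mathbb E\big[e_N^2+n_*^2\,\big|\,\mathcal F_{u_\tau}\big]. \tag{4.6}$$

*An optimal control exists for each $e_0$. For each $R$ there are $\eta>0$ and $C$ such that optimal controls with $|e_0|\le R$ satisfy $\mathbb EA^{1+\eta}\le C$.*

*Proof.* Estimate (4.5) follows from the Burkholder and Gronwall inequalities. For $\bar e_i=e_i-n_{u_i}$, equation (4.1) gives

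$$\mathbb E[\bar e_{i+1}^2|\mathcal F_{u_i}]\ge(1-C\delta)\bar e_i^2+\tfrac12|\zeta_i|^2\delta-\delta n_{u_i}^2 .$$

Iteration proves (4.6). The same inequality makes each step of the dynamic program coercive in $\zeta_i$. Each step is lower semicontinuous by Fatou's lemma, so backward induction and measurable selection give an optimal control. Comparison with $\zeta=0$ shows that it has $\mathbb EA\le C$.

Fix $\lambda\ge1$. Let $\tau$ be the first $i$ with $\sum_{j\le i}|\zeta_j|^2\delta>\lambda$, and let $\tau=N$ if there is none. Let $\hat e$ be the process obtained by setting the control to zero from $\tau$ on. Its energy is at most $A\wedge\lambda$.

The two processes agree off the event $\{A>\lambda\}=\{\tau<N\}$. Optimality therefore gives $\mathbb E[e_N^2;A>\lambda]\le\mathbb E[\hat e_N^2;A>\lambda]$. Use (4.6), the inequality $x^2\le\lambda+x^4/\lambda$, and (4.5) with $p=4$. We obtain

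$$\mathbb E[A;A>\lambda]\le C\lambda\,\mathbb P(A>\lambda)+\frac C\lambda\,\mathbb E[\hat e_N^4+n_*^4]\le\frac {C}\lambda\big(1+\mathbb E(A\wedge\lambda)^2\big).$$

Multiply by $\lambda^{\eta-1}$, with $\eta\le1/2$, and integrate over $[1,\Lambda]$. The finite number $I=\mathbb E[A(A\wedge\Lambda)^\eta]$ satisfies

$$(I-\mathbb EA)/\eta\le C(2+3I).$$

Choose $\eta\le1/(6C)$ and let $\Lambda\to\infty$. $\blacksquare$

The analogues of (4.5) and (4.6) hold for (2.2). In particular, both $v_\delta(y)$ and $v(y)$ are at least $cy^2-C$. Using one control from two initial values shows that $\sqrt{v_\delta}$ and $\sqrt v$ are Lipschitz with constant $e^{LT}$.

### 4.2 The limiting problem

Weak convergence of $(W,B^\delta)$ does not suffice for Theorem 2.2, because optimal controls may oscillate at the scale of the grid. The next lemma builds a copy of the discrete model inside the limiting one. The copy has almost the same trading gains for every control, while its noise follows $B$.

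**Lemma 4.3.** *Enlarge the space of $(W,B)$ by an independent uniform variable known at time zero. It then carries Brownian motions $W^\delta$ with the following properties.*

1. *The path of $W^\delta$ on $[0,u_i]$ is known at time $u_i$.*
2. *There are $\epsilon_\delta\to0$ such that, for every control $\zeta$ adapted to $W^\delta$,*
$$\mathbb E\max_j\Big|\sum_{i<j}\zeta_i\cdot(\Delta W^\delta_i-\Delta W_i)\Big|^2\le\epsilon_\delta\,\mathbb EA .$$
3. *$(W^\delta,B^\delta(W^\delta))\to(W,B)$ uniformly in probability.*

*Proof.* Split the uniform variable into countably many independent ones. A *segment* is a standard Brownian path $\omega$ on $[0,1]$, which we rescale to fill a cell. It contributes $\sqrt\delta\,I(\omega)$ to $B^\delta$, where

$$I(\omega)^{jl}=-\sqrt2\int_0^1\omega^l\,d\omega^j .$$

Note that $I(-\omega)=I(\omega)$. Choose integers $M\to\infty$ with $M\delta\to0$.

*The supply.* By the central limit theorem in the Wasserstein distance $\mathcal W_2$, we can couple $M$ independent segments with a standard Gaussian matrix so that $M^{-1/2}\sum I(\omega)$ is within $o(1)$ of it in $L^2$. Divide the cells into blocks of $M$. Draw the segments of each block from this coupling, conditionally on the normalized increment of $B$ over the preceding block. Draw the first block independently.

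This gives i.i.d. segments $\omega_0,\omega_1,\dots$, independent of $W$, with $\omega_i$ known at time $u_i$. The coupling errors are independent and centered. Hence, for each $t$,

$$\sqrt\delta\sum_{u_i<t}I(\omega_i)\to B_t\quad\text{in }L^2. \tag{4.7}$$

*The buffer.* Start with $M$ further independent segments, placed in $M$ slots. At step $i$, consider the $2M$ pairs consisting of a slot and a sign. Let $\nu_i$ be the uniform law of the corresponding signed endpoints.

Select a pair uniformly, coupling its signed endpoint with $\Delta W_i/\sqrt\delta$ by an optimal coupling of $\nu_i$ and $N(0,\mathrm{Id})$. Use the selected signed segment as the $i$-th segment of $W^\delta$. Then put $\omega_i$ in the vacated slot. Property 1 is immediate.

Condition on the whole supply, the initial buffer, the earlier selections, and $W$ up to $u_i$. The selected pair is then uniform. So the selections are i.i.d. and independent of all the segments.

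Given the selections, the past outputs and the current contents of the buffer are distinct members of an i.i.d. symmetric family, up to sign. It follows that $W^\delta$ is a Brownian motion, and that the buffer at step $i$ is independent of $W^\delta$ on $[0,u_i]$.

Under the conditioning above, $\Delta W_i^\delta-\Delta W_i$ has mean zero, since $\nu_i$ is symmetric. Its second moment is $\delta\,\mathcal W_2^2(\nu_i,N(0,\mathrm{Id}))$, which is independent of $\zeta_i$. The mean of this squared distance does not depend on $i$ and tends to zero as $M\to\infty$. Doob's inequality gives property 2. Constant controls then show that $W^\delta\to W$.

Finally, the sum of $I$ over the outputs equals its sum over the used supply, plus its sum over the initial buffer, minus its sum over the current buffer. After multiplication by $\sqrt\delta$, the last two terms are $O(\sqrt{M\delta})$ in $L^2$. By (4.7), $B^\delta(W^\delta)_t\to B_t$ for each $t$. Tightness makes the convergence uniform. $\blacksquare$

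**Lemma 4.4.** *Let $W^\delta$ be Brownian motions satisfying property 3. Let $\tilde e$ solve (4.1) along $W^\delta$ with control $\tilde\zeta$, and let $e$ solve (2.2) with control $\zeta$, both starting from $y$. The controls may depend on $\delta$. Suppose that their energies are bounded in $L^{1+\eta}$, and that*

$$\int_0^T|\tilde\zeta_{\underline t}-\zeta_t|^2dt+\max_j\Big|\sum_{i<j}\tilde\zeta_i\cdot\Delta W_i^\delta-\int_0^{u_j}\zeta\cdot dW\Big|\to0$$

*in probability. Then $\tilde e_N-e_T\to0$ in $L^2$.*

*Proof.* By Lemma 4.1(a),(b) and approximation of $\gamma$ by simple processes, $n(W^\delta)\to\int\langle\gamma,dB\rangle$ in probability, uniformly on the grid.

All the $W^\delta$ have the law of $W$. By Lusin's theorem, $\Psi(W^\delta)\to\Psi(W)$ in probability for every measurable $\Psi$ with values in a separable metric space. Together with Lemma 4.1(c), this shows that $\varphi^\delta_{\underline t}(W^\delta)\to\varphi_t(W)$ in measure, locally uniformly in $(e,\zeta)$. Therefore

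$$\int_0^T\big|\varphi^\delta_{\underline t}(W^\delta)-\varphi_t(W)\big|(\tilde e_{\underline t},\tilde\zeta_{\underline t})\,dt\to0\quad\text{in probability}.$$

Here the times with $|\tilde e|+|\tilde\zeta|>R$ contribute at most $CR^{-1}\int(\tilde e^2+|\tilde\zeta|^2)dt$.

Also $\mathbb E\int|e_t-e_{\underline t}|dt\to0$. Gronwall's lemma gives $\tilde e_N-e_T\to0$ in probability. Both variables are bounded in $L^{2+2\eta}$, by (4.5) and its analogue. $\blacksquare$

*Proof of Theorem 2.2.* Fix $y$. For the upper bound, take a simple control $\zeta$ that is nearly optimal in (2.2). Evaluate the same functionals on $(W,B^\delta)$ to obtain a discrete control. Skorokhod's representation theorem and Lemma 4.4 show that the discrete losses converge to the loss of $\zeta$. Thus $\limsup v_\delta(y)\le v(y)$. They also show that the terminal errors converge in law, jointly with $W$.

For the lower bound, run an optimal discrete control $\tilde\zeta$ along the path $W^\delta$ of Lemma 4.3, and put $\zeta_t=\tilde\zeta_{\underline t}$. Conditionally on the uniform variable, $\zeta$ is admissible in (2.2). So its loss is at least $v(y)$. Lemmas 4.2–4.4 give $\liminf v_\delta(y)\ge v(y)$.

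The uniform Lipschitz and coercivity bounds after Lemma 4.2 give local uniform convergence and the statements about prices.

(a) Here $\varphi_t(e,\zeta)=a_te+\beta_t\cdot\zeta$. Let $dG=G(a\,dt+\beta\cdot dW)$ with $G_0=1$. Then $\mathbb E[G_Te_T]=e_0$ for every control.

Let $H$ solve the linear BSDE with driver $\varphi$ and terminal value $G_T$, so that $H_0=\mathbb EG_T^2$. The controlled processes starting from $y$ are exactly the processes $yH/H_0+e^0$, where $e^0$ is controlled and starts from zero. The two terminal values are orthogonal. Hence $v(y)=v(0)+y^2/\mathbb EG_T^2$.

(b) Put $y_0=\bar\Gamma L\sqrt T$ and $e^0_t=y_0+\int_0^t\langle\gamma,dB\rangle$. Let $e$ be any controlled process starting from $y>y_0$. Let $\hat e$ follow $e^0$ until it meets $e$, and follow $e$ afterwards.

The difference $D=e-\hat e$ is nonnegative. It is a martingale under a Girsanov change of measure with kernel bounded by $L$. By Cauchy–Schwarz, $\mathbb ED_T^2\ge e^{-L^2T}(y-y_0)^2$. Moreover,

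$$e_T^2-\hat e_T^2\ge\tfrac12D_T^2-2(e^0_T)_-^2 .$$

Given $W$, the variable $e_T^0$ is Gaussian with mean $y_0$ and variance at most $\bar\Gamma^2/2$. So $\mathbb E(e_T^0)_-^2\le\frac14\bar\Gamma^2e^{-L^2T}$, and

$$v(y)-v(y_0)\ge\tfrac12e^{-L^2T}\big((y-y_0)^2-\bar\Gamma^2\big).$$

A minimizer therefore satisfies $y\le y_0+\bar\Gamma$. The lower bound is proved in the same way. $\blacksquare$

### 4.3 Convex drivers

*Proof of Theorem 2.3.* Discounting by $e^{-rt}$ reduces (2.2) to $r=0$ and changes $\gamma$ by a factor bounded above and below. We may thus take

$$\varphi_t(\zeta)=\max_{\beta\in\mathcal K_t}\beta\cdot\zeta .$$

Write $\mathcal N_t=\int_0^t\langle\gamma,dB\rangle$.

*Step 1: reflection.* Fix $y>0$. Let $e^-$ start from $-y$ with an arbitrary control $\zeta$. Let $e^+$ start from $y$, with control $-\zeta$ and noise $-B$, until the two processes meet. From then on let them coincide.

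Reflecting $B$ up to a stopping time preserves the law and the filtration of $(W,B)$, so $e^+$ is admissible. Before the meeting time,

$$S:=e^++e^-=-\int_0^\cdot\big(\varphi(\zeta)+\varphi(-\zeta)\big)dt\le0,\qquad D:=e^+-e^->0 .$$

Hence $|e^+_T|\le|e^-_T|$, which proves $v(y)\le v(-y)$.

*Step 2: the processes can separate.* From now on Assumption 2 holds. Let $R>2y$, and put

$$\Lambda=\frac R{h\wedge h^2},\qquad U_t=D_t-\Lambda(t+|W_t|^2),\qquad \tau=\rho\wedge\inf\{t:U_t\le0\text{ or }D_t\ge R\}.$$

Before $\tau$, the martingale part of $U$ is $\int\nu\cdot dW-2\mathcal N$, where $\nu=-2\zeta-2\Lambda W$. Its drift is at least $-L|\nu|-C_R$. Its quadratic variation has density at least $|\nu|^2+c'$, with $c'>0$. So $e^{\lambda U}$ is a bounded submartingale up to $\tau$, for some $\lambda$ that depends on $R$ but not on $y$ or $\zeta$.

By the choice of $\Lambda$, we have $U_\tau\le0$ outside the event $\mathcal A=\{D_\tau=R\}$. Thus $e^{2\lambda y}\le1+e^{\lambda R}\,\mathbb P(\mathcal A)$, and

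$$\mathbb P(\mathcal A)\ge c_R\,y. \tag{4.8}$$

*Step 3: separation gives a strict gain.* On $\mathcal A$, stop reflecting at $\tau$. We will choose a new continuation for $e^+$. In this step, expectations and the $L^2$ norm $\|\cdot\|$ are conditional on the information at $\tau$. On $\mathcal A$ we have

$$e^-_\tau\le-R/2,\qquad |e^+_\tau|\le|e^-_\tau|,\qquad \|\mathcal N_T-\mathcal N_\tau\|\le C .$$

For a progressive selection $\beta$ of $\mathcal K$, let $G^\beta$ be the stochastic exponential of $\int_\tau^T\beta\cdot dW$. Then $1\le\|G^\beta\|\le e^{L^2T/2}$. Under the measure with density $G^\beta$, the process $e^-$ is a supermartingale. Therefore

$$\|e_T^-\|\ge|e_\tau^-|/\|G^\beta\|. \tag{4.9}$$

Suppose first that $e^+_\tau<0$. Put $\theta=e^+_\tau/e^-_\tau\in(0,1)$ and use the control $\theta\zeta$. By homogeneity,

$$e_T^+=\theta e_T^-+(1-\theta)(\mathcal N_T-\mathcal N_\tau).$$

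Since $(1-\theta)|e^-_\tau|=R$, (4.9) gives $\|e^-_T\|-\|e_T^+\|\ge e^{-L^2T/2}R-C$.

Suppose next that $e^+_\tau\ge0$. Choose selections $\beta^1,\beta^2$, adapted to $W$, with $|\beta^1-\beta^2|=\operatorname{diam}\mathcal K$. Let $G_1,G_2$ be their densities. With $\mathcal D=\int_\tau^T(\operatorname{diam}\mathcal K_s)^2ds\le4L^2T$, we have

$$\sqrt{G_1G_2}=G^{(\beta^1+\beta^2)/2}e^{-\mathcal D/8}.$$

Assumption 2 and Cauchy–Schwarz bound $\mathbb E[G^{(\beta^1+\beta^2)/2}\mathcal D]$ from below. It follows that

$$\|G_1-G_2\|\ge2\big(1-\mathbb E\sqrt{G_1G_2}\big)\ge c_1>0 .$$

Since $\mathcal K_t$ is convex, $\bar G=(G_1+G_2)/2$ is also the density of a selection. By the parallelogram law, one of $G_1,G_2$, which we call $G$, satisfies $\|G\|^2\ge\|\bar G\|^2+c_1^2/4$.

Solve the BSDE on $[\tau,T]$ driven by $W$, with driver $\varphi$ and terminal value $G$. Its solution is a supermartingale under the density $G$, so its initial value $q$ is at least $\|G\|^2$. Multiply its control by $e_\tau^+/q$ and use it for $e^+$. Then

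$$e_T^+=(e_\tau^+/q)\,G+\mathcal N_T-\mathcal N_\tau .$$

Applying (4.9) to $\bar G$ gives

$$\|e_T^-\|-\|e_T^+\|\ge|e_\tau^-|\Big(\frac1{\|\bar G\|}-\frac1{\|G\|}\Big)-C\ge c_2R-C .$$

The constants $c_2>0$ and $C$ do not depend on $R$, $y$ or $\zeta$. So in both cases $\|e_T^-\|^2-\|e_T^+\|^2\ge1$ once $R$ is large.

*Step 4: conclusion.* Off $\mathcal A$, keep the coupling of Step 1. By (4.8), for all large $R$,

$$v(y)\le v(-y)-c_R\,y\qquad(0<y<R/2).$$

Thus no negative number minimizes $v$. Using one control from $y$, $0$ and $-y$ gives $v(y)+v(-y)\le2v(0)+2y^2$. Hence

$$v(y)\le v(0)+y^2-c_Ry/2<v(0)$$

for small $y>0$, and zero is not a minimizer either. Theorem 2.2 completes the proof. $\blacksquare$

### 4.4 The call option

*Proof of Theorem 3.1.* Multiplying $Y_i^\pi$ by $(1+r\delta)^{N-i}$ removes the term $-ry$ from the scheme. Since $(1+r\delta)^{-N}=e^{-rT}+O(\delta)$, it suffices to treat $f=\kappa|z|$, whose hedge is (3.1).

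Take an optimal price and control. By Theorem 2.2(a), $e_0\to0$. By Lemma 4.2, $A$ is bounded in $L^{1+\eta}$ and $\max_i|e_i|$ is bounded in $L^{2+2\eta}$. With $z_i=Z_{u_i}/\sqrt\delta>0$, equation (4.1) reads

$$e_{i+1}=e_i+\zeta_i(\Delta W_i-\kappa\delta)-2\kappa(z_i+\zeta_i)_-\delta-\frac1{\sqrt\delta}\int_{u_i}^{u_{i+1}}(Z_t-Z_{u_i})(dW_t-\kappa\,dt). \tag{4.10}$$

Put $\ell=\log(1/\delta)$ and fix $\epsilon\in(0,1/8)$. We call a quantity *negligible* if it is $O(\ell^{-j})$ for every $j$. Constants below do not depend on $\epsilon$, provided $\delta$ is small in terms of $\epsilon$.

*Step 1: the final window.* Let $\tau$ be the first grid time $u_i\ge T-\ell^{-1/2}$ at which $z_i\le\delta^{-\epsilon}$, and let $\tau=T$ if there is none. Put

$$w=T-\tau,\qquad w'=\sum_{u_i\ge\tau}\delta\,\mathbf 1_{z_i>\delta^\epsilon},\qquad x=(k-W_T)_+ .$$

By (3.1), $(T-t)\log Z_t\to-x^2/2$ a.s. as $t\uparrow T$, and $Z$ stays away from zero near $T$ when $W_T>k$. Also

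$$\log Z_t\ge-C\,\frac{1+\sup_s|W_s|^2}{T-t}. \tag{4.11}$$

In particular $\ell w\le C(1+\sup_s|W_s|^2)$. Hence, a.s. and in every $L^p$,

$$\ell w\to\frac{x^2}{1-2\epsilon},\qquad \ell w'\to\frac{4\epsilon x^2}{1-4\epsilon^2}. \tag{4.12}$$

By (4.11), the event that $z_i\le\delta^{-\epsilon}$ for some $u_i<T-\ell^{-1/2}$ has probability at most $Ce^{-c\sqrt\ell}$. Off this event,

$$S:=\sum_{u_i<\tau}\delta\,\mathbf 1_{z_i+\zeta_i\le0}\le\delta^{2\epsilon}A .$$

Since $S\le T$, it is negligible in every $L^p$.

The noise $n_T-n_\tau$ is negligible in $L^2(\mathbb P)$. Indeed, $\mathbb E^{\mathbb Q}[Z_T;\tau<T]\le\delta^{1/2-\epsilon}$ by optional stopping, and

$$\mathbb E^{\mathbb Q}(n_T-n_\tau)^2\le\mathbb E^{\mathbb Q}[Z_T^2;\tau<T].$$

All higher moments are bounded, so Hölder's inequality gives the claim.

*Step 2: before the window.* Let $a$ be the value of $e$ at time $\tau$. The sum of the nonlinear terms in (4.10) before $\tau$ is at most $2\kappa\sqrt{SA}$, which is negligible in $L^2$. The remaining increments are $\mathbb Q$-martingale differences. Thus

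$$e_0=\mathbb E^{\mathbb Q}a+\text{negligible}. \tag{4.13}$$

Let $H_t=G_te^{\kappa^2(T-t)}$, so that $dH=\kappa H(dW-\kappa\,dt)$. Perturb $e_0$ by $sH_0$ and $\zeta_i$ by $s\kappa H_{u_i}\mathbf 1_{u_i<\tau}$. Both one-sided derivatives of $e_N$ at $s=0$ equal

$$H_0+\sum_{u_i<\tau}\kappa H_{u_i}(\Delta W_i-\kappa\delta)+O\big(S\sup_tH_t\big).$$

This differs from $H_\tau$ by a negligible amount in $L^2$. By optimality,

$$\mathbb E[H_\tau e_N]\ \text{is negligible}. \tag{4.14}$$

*Step 3: inside the window.* Write $e_N=a-D+\mathcal M+(n_T-n_\tau)$, where

$$D=\kappa\sum_{u_i\ge\tau}(|z_i+\zeta_i|-z_i)\delta,\qquad \mathcal M=\sum_{u_i\ge\tau}\zeta_i\Delta W_i,\qquad A'=\sum_{u_i\ge\tau}\zeta_i^2\delta .$$

We have $|D|\le\kappa\sqrt{wA'}$ and $w\le\ell^{-1/2}$. So

$$\mathbb Ee_N^2=\mathbb Ea^2-2\mathbb E[aD]+(1+o(1))\mathbb EA'+\text{negligible}.$$

Compare with the control that equals $\kappa a_+$ in the window. For that control, $D=\kappa^2a_+w$ and $A'=\kappa^2a_+^2w$. Since $\mathbb E[a^2w]=O(1/\ell)$, optimality gives

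$$(1+o(1))\mathbb EA'-2\mathbb E[aD]\le-\kappa^2\mathbb E[a_+^2w]+o(1/\ell). \tag{4.15}$$

By Cauchy–Schwarz, $\mathbb EA'=O(1/\ell)$.

Next, $D=\kappa\sum_{u_i\ge\tau}|\zeta_i|\delta-D'$, where $0\le D'\le2\kappa(\delta^\epsilon w+\sqrt{w'A'})$. By (4.12),

$$\mathbb E[(|a|+H_\tau)D']\le C\sqrt\epsilon/\ell .$$

Completing the square in (4.15) yields

$$\mathbb E\sum_{u_i\ge\tau}(|\zeta_i|-\kappa a_+)^2\delta\le C\sqrt\epsilon/\ell .$$

Another use of Cauchy–Schwarz gives

$$\mathbb E[H_\tau D]=\kappa^2\mathbb E^{\mathbb Q}[wa_+]+O(\epsilon^{1/4}/\ell).$$

We also have $\mathbb E[H_\tau\mathcal M]=0$. Since $H_\tau=G_\tau e^{\kappa^2w}$,

$$\mathbb E[H_\tau a]=\mathbb E^{\mathbb Q}a+\kappa^2\mathbb E^{\mathbb Q}[wa]+O(\ell^{-2}).$$

Insert these in (4.14) and use (4.13). We obtain

$$\ell\,e_0=\kappa^2\,\mathbb E^{\mathbb Q}[\ell w\,a_-]+O(\epsilon^{1/4}). \tag{4.16}$$

The estimates of this step also show that $a-e_N\to0$ in $L^2$.

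*Step 4: the law of the residual.* In the limiting problem $\varphi_t(\zeta)=\kappa\zeta$. The drift of $e^{\kappa^2t}e_t^2$ is $e^{\kappa^2t}((\zeta_t-\kappa e_t)^2+\gamma_t^2)$. So the optimal control is $\zeta=\kappa e$, and the optimal residual from zero is

$$e_T^*=\int_0^Te^{\kappa(W_T-W_t)-\frac32\kappa^2(T-t)}\gamma_t\,dB_t .$$

Given $W$, it is centered Gaussian with variance $\Sigma^2$. We claim that $(W,e_N)\Rightarrow(W,e^*_T)$.

Take a simple control from zero whose residual $\tilde e_T$ has loss at most $v(0)+\vartheta$. The attainable residuals form an affine space, so $\|\tilde e_T-e_T^*\|_2^2\le\vartheta$. Let $\tilde e_N$ be its discrete version from the proof of Theorem 2.2. Then $(W,\tilde e_N)\Rightarrow(W,\tilde e_T)$, and $\mathbb E\tilde e_N^2\to\mathbb E\tilde e_T^2$.

For controls with energy bounded in $L^{1+\eta}$, the sum of the nonlinear terms in (4.10) tends to zero in $L^2$. This follows from Lemma 4.1(c) and the truncation used in Lemma 4.4. Averaging the two initial values and the two controls therefore produces the residual $(e_N+\tilde e_N)/2+o(1)$. Its loss is at least $v(0)-o(1)$. The parallelogram law gives

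$$\limsup_{\delta\to0}\|e_N-\tilde e_N\|_2^2\le2\vartheta .$$

Letting $\vartheta\to0$ proves the claim.

The variables $G_T\ell wa_-$ are uniformly integrable. Let $\delta\to0$ and then $\epsilon\to0$ in (4.16). By (4.12),

$$\ell\,e_0\to\kappa^2\,\mathbb E^{\mathbb Q}[x^2(e_T^*)_-]=\frac{\kappa^2}{\sqrt{2\pi}}\,\mathbb E^{\mathbb Q}[x^2\Sigma].$$

This is the first assertion.

For the linear driver, the nonlinear term in (4.10) is absent, so $e_0=\mathbb E[G_Te_N]$. The perturbation of Step 2 with $\tau=T$ shows that $e_N$ is orthogonal to a variable within $O(\sqrt\delta)$ of $G_T$ in $L^2$. Hence $e_0=O(\sqrt\delta)$, and the price error is $O(\delta)$. $\blacksquare$

### 4.5 Removing the bias

*Proof of Proposition 2.5.* In both parts, (4.6) shows that $e_0$ and $\mathbb EA$ are bounded.

(a) Let $\mathbb E^\pi$ denote expectation with density $G^\pi$. The error of the corrected price is $\sqrt\delta\,(e_0-\mathbb E^\pi e_N)$. By Girsanov's theorem,

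$$\mathbb E^\pi e_N-e_0=\mathbb E^\pi\sum_i\big(\beta_i\cdot\zeta_i-\varphi_i^\delta(\zeta_i)\big)\delta+\mathbb E^\pi[n_T-\mu_T]-\frac1{\sqrt\delta}\,\mathbb E^\pi\int_0^T\beta_{\underline t}\cdot(Z_t-Z_{\underline t})\,dt .$$

The last two terms are $O(\sqrt\delta)$, by Lemma 4.1(a) and by (4.2) applied on each cell. Convexity gives

$$0\le\beta_i\cdot\zeta_i-\varphi_i^\delta(\zeta_i)\le\varphi_i^\delta(2\zeta_i)-2\varphi_i^\delta(\zeta_i).$$

Since $\varphi_t$ is positively homogeneous, Lemma 4.1(c) and truncation show that the sum tends to zero in $L^1$. It is bounded in $L^2$, and $G^\pi$ is bounded in every $L^p$. So its $\mathbb E^\pi$-expectation tends to zero.

(b) Write $e_N=F+n_T$. Estimate (4.6) without noise gives $\mathbb EF^2\ge ce_0^2$. Comparison with $e_0=0$, $\zeta=0$ gives $\mathbb EF^2+2\mathbb E[Fn_T]\le o(1)$. It therefore suffices to prove that $\mathbb E[F\mu_T]\to0$.

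First, $\mathbb E\mu_T=0$. Next, let $V^Z$ be the $Z$-block of $V$. Then

$$\mathbb E\Big[\mu_T\sum_i\zeta_i\cdot\Delta W_i\Big]=-\frac1{\sqrt\delta}\,\mathbb E\int_0^T\zeta_{\underline t}\cdot(V^Z_t-V^Z_{\underline t})\,dt\to0,$$

by the estimate on $V$ in Lemma 4.1(b).

Finally, $\varphi_i^\delta(\zeta_i)$ is a function of $W_{u_i}$. By dominated convergence, it remains to show that $\mathbb E[\mu_T|W_{\underline t}]\to0$ in $L^2$ for each $t>0$.

Fix $s<t$. By Lemma 4.1(b), $(W,\mu_s)\Rightarrow(W,\int_0^s\langle\gamma,dB\rangle)$. So $\mu_s\to0$ weakly in $L^2$, and each Hermite coefficient of $\mathbb E[\mu_s|W_s]$ tends to zero. Passing to $\mathbb E[\mu_s|W_{\underline t}]$ multiplies the $j$-th coefficient by $(s/\underline t)^{j/2}$. The convergence thus becomes strong. The remainder satisfies

$$\limsup_{\delta\to0}\|\mathbb E[\mu_T-\mu_s|W_{\underline t}]\|_2^2\le\limsup_{\delta\to0}\|\mu_{\underline t}-\mu_s\|_2^2=\mathbb E\int_s^t|\gamma|^2 .$$

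Let $s\uparrow t$. $\blacksquare$

## 5 Conclusion

Under Assumption 1, the price selected by the terminal loss is described at scale $\sqrt\delta$ by a hedging problem in which second-level signatures supply an untradeable noise. For convex and concave drivers with an active kink, the general $O(\sqrt\delta)$ bound is attained, and the computed bid-ask interval is too wide. For a vanilla call the bound is attained up to one logarithm. A wider computed interval is therefore not by itself evidence of greater accuracy.

Two questions remain open here. We have not proved that $v$ always has a unique minimizer, which is why Theorems 2.2 and 2.3 concern limit points. Also, the Heston driver in [9] is not globally Lipschitz and lies outside our assumptions.
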